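\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\EMD}{\mathrm{EMD}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\symdiff}{\,\triangle\,}
\newcommand{\Ep}{E_{\mathrm{p}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Div}{\mathcal{D}}
\newcommand{\Risk}{\mathcal{R}}

\begin{document}

\title{Minimax Spectral Distortion in Graph Reconstruction:
Sharp Rates and Hard Instances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recent protocol for evaluating language models reveals a fixed
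fraction of the edges of a graph and scores the completed graph by the
Wasserstein distance between Laplacian spectra. We determine the best
score that any method can guarantee. For graphs with $n$ vertices and
average degree $\kappa$, where $1\le\kappa\le n/2$, the optimal
worst-case expected distortion has order
$\min\{\kappa/\log n,\sqrt{\kappa/\log n}\}$. Copying the input costs
order $\kappa$. The lower bound holds regardless of computing power,
and a barrier of order $1/\log n$ is present already for disjoint
unions of cycles. The matching upper bound needs no assumption on the
maximum degree. Its main ingredient is that the mean resolvent trace of
a percolated Laplacian is analytic in the percolation probability, with
a radius of control that is the same for all graphs. The rate also
determines how far a reconstruction with the correct edge count can
suppress the spectral certificate of mixed editing.
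\end{abstract}

\section{Introduction}
\label{sec:intro}

In the reconstruction task of Shen \cite{Shen:2026}, a model sees a
random fraction $\rho$ of the edges of a graph, is told the number of
vertices $n$ and the average degree $\kappa$, and must output the whole
graph. The score is $\EMD$, the Wasserstein distance between the two
Laplacian spectra. Shen bounds this score on both sides by edge counts,
derives a certificate that the output has both added and deleted edges,
and shows that copying the prompt scores $(1-\rho)\kappa+O(1/n)$.

These results do not say what a good score is. The edge count lower
bound vanishes as soon as the output has the right number of edges, and
the prompt discloses that number. The withheld edges generally cannot
be identified, but a method need not find them in order to reproduce
the spectrum. It is therefore unclear how much distortion is the fault
of a model and how much is forced by the task.

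We answer this question up to constant factors. For every fixed $\rho$,
the smallest expected distortion that can be guaranteed has order
\begin{equation}
r(n,\kappa)=\min\Bigl\{\frac{\kappa}{\log n},\
\sqrt{\frac{\kappa}{\log n}}\Bigr\}.
\label{eq:rate}
\end{equation}
For comparison, dividing the Laplacian of the prompt by $\rho$
estimates the spectrum within $O(\sqrt\kappa)$, by the
Hoffman--Wielandt inequality. The optimum is smaller than this bound by
a factor between $\sqrt{\log n}$ and $\log n$. In particular, at
bounded average degree the spectrum can be recovered with vanishing
error, however large the hubs, but only at rate $1/\log n$.

The difficult part is to show that \eqref{eq:rate} can be attained. By
discarding more edges, one learns the mean spectrum at every small keep
ratio, and the problem is to extrapolate to keep ratio one. We prove
two analyticity estimates for this purpose. The first concerns the wave
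propagator and is sharp for $\kappa\ge\log n$. The second concerns the
resolvent and is sharp for $\kappa\le\log n$. Neither involves the
maximum degree.

The closest work on spectra proceeds through moments. Kong and Valiant
\cite{KV:2017} treat covariance matrices, and Khetan and Oh
\cite{KO:2017} treat incoherent matrices with sampled entries. Errors
obtained in this way scale with the operator norm, which for a
Laplacian is of the order of the maximum degree. Normalized graph
spectra have been studied under random walk access
\cite{CKSV:2018,JMSS:2023,PWYY:2026}, and our cycle example adapts the
pair of graphs used in \cite{JMSS:2023}. Both branches of
\eqref{eq:rate} have scalar precedents. Jana, Polyanskiy, and Wu
\cite{JPW:2020} obtain the rate $1/\log k$ for the profile of a
subsampled urn of $k$ balls, and Vinayak et al.\ \cite{VKVK:2019}
obtain a square root logarithmic gain for binomial mixtures. We follow
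\cite{JPW:2020} in combining a minimum distance rule with analytic
continuation, and our main lower bound embeds the moment matching
priors of that literature into graphs. Those upper bounds use the fact
that sampling acts on each count separately through a known kernel.
Edge sampling does not act on eigenvalues in this way, and our two
estimates take the place of the kernel. Adding noise in order to
extrapolate it away goes back to Cook and Stefanski \cite{CS:1994}. The
proofs also use the augmented space of Mookerjee \cite{Mookerjee:1973}
and the color coding of Alon, Yuster, and Zwick \cite{AYZ:1995}.

\section{Minimax Bounds for Reconstruction Distortion}
\label{sec:theory}

\subsection{Notation}

All graphs are simple and have the same vertex set $V$ of size $n$. The
signed incidence vector of an edge $e$ is $b_e$, so $\|b_e\|^2=2$, and
$P_e=b_eb_e^\top$. An edge set $F$ has Laplacian $L_F=\sum_{e\in F}P_e$
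and empirical spectral measure $\mu_F$, which is supported in $[0,n]$
and has mean $2|F|/n$. We write $F+e$ and $F-e$ for insertion and
removal of an edge. For $G=(V,E)$ and $G'=(V,E')$,
\begin{equation*}
\EMD(G,G')=W_1(\mu_E,\mu_{E'})
=\sup_\varphi\int\varphi\,d(\mu_E-\mu_{E'}),
\end{equation*}
where $\varphi$ ranges over $1$-Lipschitz functions with
$\varphi(0)=0$. Put $a=|E'\setminus E|$ and $d=|E\setminus E'|$. The
sandwich bound of \cite{Shen:2026} is
\begin{equation}
\tfrac2n|a-d|\le\EMD(G,G')\le\tfrac2n(a+d).
\label{eq:sandwich}
\end{equation}
The trace excess $X=\EMD-\frac2n|a-d|$ gives the certificate
$\min(a,d)\ge nX/4$.

The original graph has $m$ edges and average degree $\kappa=2m/n$. The
prompt $\Ep$ is a uniformly random subset of $E$ of size
$\ell=\lfloor\rho m\rfloor$. A \emph{rule} is any map, possibly
randomized, from $(n,m,\Ep)$ to a graph $G'$ on $V$. The minimax
distortion is
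\begin{equation*}
\Risk_\rho(n,m)=\inf_{\text{rules}}\ \max_{|E|=m}\ \Ex\,\EMD(G,G').
\end{equation*}
The random set $F(p)$ keeps each edge of $F$ independently with
probability $p$, and $\bar\mu_{F,p}=\Ex\,\mu_{F(p)}$.

Throughout, $\rho\in(0,1)$ is fixed, $1\le\kappa\le n/2$, and $n$ is
sufficiently large in terms of $\rho$. Positive constants $c,C$ depend
only on $\rho$ and may change from line to line. Logarithms are
natural.

\subsection{The minimax bound}

\begin{theorem}[Minimax distortion]
\label{thm:main}
For every $\rho\in(0,1)$ there are $c,C,n_0>0$ such that, for
$n\ge n_0$ and $1\le\kappa\le n/2$,
\begin{equation*}
c\,r(n,\kappa)\le\Risk_\rho(n,m)\le C\,r(n,\kappa).
\end{equation*}
The upper bound is attained by a deterministic rule whose output
satisfies $\Ep\subseteq E'$ and $|E'|=m$.
\end{theorem}

\begin{proof}
The lower bound is Proposition~\ref{prop:lower}. By
Lemma~\ref{lem:rule}, there is a rule of the stated form whose output
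is matched to $E$, in the sense of Definition~\ref{def:matched}, with
probability at least $1-1/n$. On that event
Propositions~\ref{prop:dense} and~\ref{prop:sparse} give
$\EMD\le Cr(n,\kappa)$. Otherwise $\EMD\le2\kappa$ by
\eqref{eq:sandwich}, and $\kappa/n\le r(n,\kappa)$.
\end{proof}

\begin{corollary}[Suppressing the certificate]
\label{cor:cert}
Every rule with $|E'|=m$ has $\Ex X\ge c\,r(n,\kappa)$ on some graph.
Conversely, there is a rule with $|E'|=m$ such that, on every graph,
\begin{equation*}
\Ex X\le C\,r(n,\kappa),\qquad
\Ex\min(a,d)=m\Bigl(1-\frac{\kappa}{n-1}\Bigr).
\end{equation*}
\end{corollary}

\begin{proof}
If $|E'|=m$ then $a=d$ and $X=\EMD$, which gives the first claim. For
the second, apply a uniformly random vertex permutation to the output
of the optimal rule. The spectrum is unchanged, and each edge of $E$ is
now present with probability $m/\binom n2=\kappa/(n-1)$.
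\end{proof}

The second rule is thus optimal in spectral distortion while its edge
accuracy is that of random guessing. In expectation, the certificate
understates its $\min(a,d)$ by a factor of at least
$c\max\{\log n,\sqrt{\kappa\log n}\}$.

\section{The Lower Bound}
\label{sec:lower}

\subsection{Indistinguishable prompts}

In this section $p=(1+\rho)/2$.

\begin{lemma}[Two priors]
\label{lem:lecam}
For $i=0,1$, let $G_i=(V,E_i)$ be a random graph with $m$ edges that
lies in a family $\mathcal G_i$ with probability at least $7/8$.
Suppose that $\EMD\ge\delta$ between any member of $\mathcal G_0$ and
any member of $\mathcal G_1$, and that $E_0(p)$ and $E_1(p)$ are within
total variation distance $1/8$. Then every rule has expected distortion
at least $\delta/8$ on $G_0$ or on $G_1$.
\end{lemma}

\begin{proof}
We have $|E_i(p)|\ge\ell$ with probability at least $15/16$. Given this
event, a uniform $\ell$-subset of $E_i(p)$ has the law of the prompt.
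The two prompts are therefore within total variation distance $1/4$.
Guess $i=0$ exactly when the output is at distance less than $\delta/2$
from $\mathcal G_0$. The two error probabilities of this guess sum to
at least $3/4$. An error implies that $G_i\notin\mathcal G_i$ or that
the distortion is at least $\delta/2$. For some $i$ the latter event
has probability at least $1/4$.
\end{proof}

\subsection{Hard instances}

The construction hides the parity of the degrees on the large side of
an unbalanced bipartite graph. The imbalance ensures that the lower
part of the spectrum follows those degrees closely.

\begin{proposition}[Unavoidable distortion]
\label{prop:lower}
$\Risk_\rho(n,m)\ge c\,r(n,\kappa)$.
\end{proposition}

\begin{proof}
Let $\phi(\alpha)=1-p+p\ee^{\ii\alpha}$. Since
$|\phi(\alpha)|^2=1-2p(1-p)(1-\cos\alpha)$, there is $C_0\ge1$,
depending only on $\rho$, such that
$|\phi(\alpha)\phi(\beta)|\le\ee^{-(\alpha-\beta)^2/C_0}$ on
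$[-\pi,\pi]^2$. Set
\begin{align*}
K&=2\lceil2\log n\rceil, &
D&=\max\{\lceil C_0K\rceil,\lfloor\kappa/1000\rfloor\},\\
t&=\Bigl\lfloor\sqrt{\tfrac{D}{C_0K}}\Bigr\rfloor, &
N&=\Bigl\lfloor\min\Bigl\{\frac n{68},\frac m{24D}\Bigr\}\Bigr\rfloor.
\end{align*}
Then $t\ge1$ and $tK\le D$. For large $n$ we also have $2D\le N$.

\emph{Construction.} Fix disjoint $A,B\subset V$ with $|A|=16N$ and
$|B|=N$, and split $A$ into pairs. To draw $G_i$, choose independently
for each pair an integer $0\le j\le K$ with $j\equiv i\pmod2$, with
probability $2^{1-K}\binom Kj$. Give the two vertices degrees $D+tj$
and $D+t(K-j)$, and join them to independent uniform subsets of $B$ of
those sizes. This uses exactly $8N(2D+tK)\le24ND\le m$ edges. At least
$3n/4$ vertices remain and $m\le n^2/4$, so a fixed graph on the
remaining vertices brings the total to $m$.

\emph{Indistinguishability.} Given the degrees of $A$ in $E_i(p)$, the
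surviving neighborhoods are independent and uniform for both values of
$i$. It suffices to compare the laws of those degrees. For one pair,
the two characteristic functions differ by
\begin{equation*}
2\bigl(\phi(\alpha)\phi(\beta)\bigr)^D
\Bigl(\frac{\phi(\beta)^t-\phi(\alpha)^t}{2}\Bigr)^K .
\end{equation*}
With $x=|\alpha-\beta|$, the modulus is at most
\begin{equation*}
2\ee^{-Dx^2/C_0}\Bigl(\frac{tx}2\Bigr)^K
\le2\Bigl(\frac{C_0t^2K}{8\ee D}\Bigr)^{K/2}\le2\ee^{-K}.
\end{equation*}
By Fourier inversion, each point probability differs by at most
$2n^{-4}$. There are at most $n^2$ outcomes per pair and at most $n$
independent pairs, so the total variation distance is at most $1/n$.

\emph{Separation.} Let $\mathcal G_i$ consist of the outcomes of $G_i$
in which every vertex of $B$ has degree at least $4D$. Given the
degrees of $A$, each degree in $B$ is a sum of independent indicators
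with mean at least $16D$. Chernoff's bound gives
$\Pr(G_i\notin\mathcal G_i)\le n\ee^{-4D}\le1/8$.

Take a graph in $\mathcal G_i$, with biadjacency matrix $M$ and degree
matrices $D_A,D_B$. By a Schur complement, its Laplacian on $A\cup B$
satisfies
\begin{equation*}
\begin{pmatrix}D_A&-M\\-M^\top&D_B\end{pmatrix}\succeq
\begin{pmatrix}D_A-2MD_B^{-1}M^\top&0\\0&D_B/2\end{pmatrix}.
\end{equation*}
On the right, the eigenvalues of the first block are at most $2D$ and
those of the second are at least $2D$. Also $\tr(MD_B^{-1}M^\top)=N$.
Hence the $16N$ smallest eigenvalues on the left sum to at least
$\tr D_A-2N$. By Cauchy interlacing, each is at most the corresponding
sorted degree of $A$. These eigenvalues are therefore within $\ell_1$
distance $2N$ of the sorted degrees.

As $K$ is even, all degrees of $A$ lie in $D+it+2t\mathbb Z$. The
spectra on $A\cup B$ of members of $\mathcal G_0$ and $\mathcal G_1$
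are thus at $\ell_1$ distance at least $16Nt-4N\ge12Nt$. The fixed part
cancels in the difference of spectral measures, so
Lemma~\ref{lem:lecam} applies with $\delta=12Nt/n$. Finally,
$N/n\ge c\kappa/D$, $t\ge c\sqrt{D/\log n}$, and
$D\le C\max\{\kappa,\log n\}$, which give $\delta\ge c\,r(n,\kappa)$.
\end{proof}

\begin{example}[Known degrees]
\label{ex:cycles}
The bound $c/\log n$ holds even if $G$ is promised to be $2$-regular.
Let $K$ be the least odd integer above $2(1-p)^{-2}\log n$. Form
$\lfloor n/(4K)\rfloor$ blocks labeled by $\mathbb Z_K\times\mathbb Z_2$,
and put all other vertices on one fixed cycle. Independently in each
block, draw $\eta\in\mathbb Z_2^K$ uniformly subject to
$\sum_j\eta_j=i$, and join $(j,y)$ to $(j+1,y+\eta_j)$. The block
consists of two $K$-cycles if $i=0$ and one $2K$-cycle if $i=1$. The
sorted Laplacian spectra of these two graphs are at $\ell_1$ distance
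$4$; this is \cite[Lemma~2.3]{JMSS:2023} after rescaling. Hence
$\EMD(G_0,G_1)\ge c/\log n$.

If sampling removes both edges between some two consecutive layers,
what remains of the block depends on at most $K-1$ coordinates of
$\eta$, and these are uniform for either $i$. The probability that some
block has no such gap is at most $n(1-(1-p)^2)^K\le1/n$, so
Lemma~\ref{lem:lecam} applies.
\end{example}

\section{Attainment of the Lower Bound}
\label{sec:upper}

\subsection{A minimum distance rule}

\begin{definition}[Matched edge sets]
\label{def:matched}
Edge sets $E,E'$ of size $m$ are \emph{matched} if
\begin{equation*}
W_1(\bar\mu_{E,p},\bar\mu_{E',p})\le\sqrt\kappa\,n^{-1/8}
\quad\text{for }0\le p\le\rho/2 .
\end{equation*}
\end{definition}

\begin{lemma}[Finding a match]
\label{lem:rule}
Let $\nu_{F,j}$ be the average of $\mu_J$ over the $j$-subsets $J$ of
$F$. Among all $E'\supseteq\Ep$ of size $m$, choose the
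lexicographically first minimizer of
\begin{equation*}
\max_{j\le\ell}W_1(\nu_{E',j},\nu_{\Ep,j}).
\end{equation*}
Then $E$ and $E'$ are matched with probability at least $1-1/n$.
\end{lemma}

\begin{proof}
Put $\epsilon=n^{-1/7}$, and fix $j\le\ell$ and a $1$-Lipschitz
$\varphi$. The variable $\int\varphi\,d\nu_{\Ep,j}$ has mean
$\int\varphi\,d\nu_{E,j}$. By \eqref{eq:sandwich}, exchanging one edge
of $\Ep$ changes it by at most $4/n$. Exposing the
$\ell\le\kappa n/2$ edges one at a time gives a martingale with
increments at most $4/n$, so Azuma's inequality yields
\begin{equation*}
\Pr\Bigl(\int\varphi\,d(\nu_{\Ep,j}-\nu_{E,j})>\epsilon\sqrt\kappa\Bigr)
\le\ee^{-\epsilon^2n/16}.
\end{equation*}
Apply this to all $j\le\ell$ and to the
$2^{\lceil\sqrt n/\epsilon\rceil}$ piecewise linear functions on
$[0,n]$ that vanish at $0$, have slopes $\pm1$, and have knots at
$0,\epsilon^2,(2\epsilon)^2,\dots$. Since $\sqrt n/\epsilon=n^{9/14}$
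and $\epsilon^2n=n^{10/14}$, with probability at least $1-1/n$ none of
these deviations occurs.

The linear interpolant of any test function $\varphi$ at the knots is a
convex combination of these functions. It differs from
$\varphi(\lambda)$ by at most $2\epsilon\sqrt\lambda+\epsilon^2$, and
this error has integral at most $3\epsilon\sqrt\kappa$ against a
probability measure of mean at most $\kappa$. Thus
$W_1(\nu_{\Ep,j},\nu_{E,j})\le7\epsilon\sqrt\kappa$ for all $j\le\ell$.
Because $E$ is itself a candidate,
$W_1(\nu_{E',j},\nu_{E,j})\le14\epsilon\sqrt\kappa$ for all $j\le\ell$.

For $|F|=m$, the measure $\bar\mu_{F,p}$ is the mixture of the
$\nu_{F,j}$ with $j\sim\mathrm{Bin}(m,p)$. If $p\le\rho/2$, the indices
$j>\ell$ have total weight at most $\ee^{-\rho^2m/2}$. The distance in
Definition~\ref{def:matched} is therefore at most
$14\epsilon\sqrt\kappa+2\kappa\ee^{-\rho^2m/2}\le\sqrt\kappa\,n^{-1/8}$.
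\end{proof}

It remains to show that matched sets have close spectra. Fix an even
Schwartz probability density $w$ whose Fourier transform $\hat w$ is
supported in $[-1,1]$. For $s\ge1$, let $\psi_s$ denote the convolution
of a function $\psi$ with $x\mapsto s\,w(sx)$.

\subsection{The dense regime}

\begin{lemma}[Wave estimate]
\label{lem:wave}
For every edge set $E$ and real $t$ there is an entire function $H$
with $|H(\tau)|\le\sqrt2\,\ee^{2t^2|\tau|^2}$ such that, for $\tau\ge0$
and $p=1/(1+\tau^2)$,
\begin{equation*}
H(\tau)=\int\cos\bigl(t\sqrt{\lambda/p}\bigr)\,d\bar\mu_{E,p}(\lambda).
\end{equation*}
\end{lemma}

\begin{proof}
Let $\mathcal H_0=\bigoplus_{S\subseteq E}\mathbb C^n$, and let
$\mathcal H_1$ have one coordinate for each pair $(S,e)$ with
$e\in E\setminus S$. In both spaces call $|S|$ the level. Define
$B_0,B_1:\mathcal H_0\to\mathcal H_1$ by
\begin{equation*}
(B_0x)_{S,e}=b_e^\top x_S,\qquad(B_1x)_{S,e}=b_e^\top x_{S+e},
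\end{equation*}
and let $Q_i=B_i+B_i^*$ on $\mathcal H_0\oplus\mathcal H_1$. For
$v\in V$, let $x^v\in\mathcal H_0$ be the $v$th unit vector placed at
$S=\emptyset$. Define the entire function
\begin{equation*}
H(\tau)=\frac1n\sum_{v\in V}
\bigl\langle x^v,\ee^{\ii t(Q_0+\tau Q_1)}x^v\bigr\rangle .
\end{equation*}

Let $\tau>0$, and let $\xi_e$ be the indicator of $e\in E(p)$. The
products $\chi_S=\prod_{e\in S}(\xi_e-p)/\sqrt{p(1-p)}$ form an
orthonormal basis of the functions of $\xi$. Identify
$x\in\mathcal H_0$ with the random vector $x(\xi)=\sum_Sx_S\chi_S$.
Since $\chi_{\{e\}}=\tau$ when $\xi_e=1$,
\begin{align*}
\Ex\bigl\langle x(\xi),p^{-1}L_{E(p)}x(\xi)\bigr\rangle
&=\sum_e\Ex\bigl[|b_e^\top x(\xi)|^2\bigm|\xi_e=1\bigr]\\
&=\|(B_0+\tau B_1)x\|^2 .
\end{align*}
So $(Q_0+\tau Q_1)^2$ acts on $\mathcal H_0$ as multiplication by
$p^{-1}L_{E(p)}$. Odd powers of $Q_0+\tau Q_1$ map $\mathcal H_0$ into
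$\mathcal H_1$ and do not contribute to $H$. This proves the formula
for $\tau>0$, and by continuity for $\tau=0$.

The operator $Q_0$ is self-adjoint and preserves levels. The operator
$B_1$ lowers the level by one, and on level $j$ it satisfies
$\|B_1x\|^2=\sum_S\langle x_S,L_Sx_S\rangle\le2j\|x\|^2$. Hence $Q_1$
maps levels at most $j-1$ into levels at most $j$ with norm at most
$\sqrt{2j}$. By Duhamel's expansion, the coefficient of $\tau^k$ in
$\ee^{\ii t(Q_0+\tau Q_1)}$ is, up to a phase, an integral of
\begin{equation*}
\ee^{\ii t_kQ_0}Q_1\ee^{\ii t_{k-1}Q_0}\cdots Q_1\ee^{\ii t_0Q_0}
\end{equation*}
over a simplex of volume $|t|^k/k!$. This product maps $x^v$ to a
vector of norm at most $\sqrt{2^kk!}$. By Cauchy--Schwarz with weights
$2^{-k}$,
\begin{equation*}
|H(\tau)|\le\sum_{k\ge0}\frac{(\sqrt2\,|t\tau|)^k}{\sqrt{k!}}
\le\sqrt2\,\ee^{2t^2|\tau|^2}.\qedhere
\end{equation*}
\end{proof}

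\begin{proposition}[Square root bound]
\label{prop:dense}
If $E,E'$ are matched, then
$W_1(\mu_E,\mu_{E'})\le C\sqrt{\kappa/\log n}$.
\end{proposition}

\begin{proof}
Let $\varphi$ be $1$-Lipschitz on $[0,n]$ with $\varphi(0)=0$. Extend
it by reflection to $[n,2n]$ and by zero beyond. The even function
$\psi(x)=\varphi(x^2)$ satisfies $\|\psi\|_1\le3n^{3/2}$ and, almost
everywhere, $|\psi'(x)|\le2|x|$. Convolving gives
\begin{gather*}
|\psi_s(x)-\psi(x)|\le C(|x|+1)/s,\\
|\psi_s'(x)|\le2|x|+C/s,\qquad|\psi_s''(x)|\le C(s|x|+1).
\end{gather*}
Since $\psi_s'(0)=0$, the last two bounds, used for $|x|\ge1/s$ and
$|x|\le1/s$ respectively, give $|\psi_s'(x)|\le C|x|$. Thus
$f(\lambda)=\psi_s(\sqrt\lambda)$ is $C$-Lipschitz. By Jensen's
inequality, $|f-\varphi|$ has integral at most $C\sqrt\kappa/s$ against
$\mu_E$ and $\mu_{E'}$.

For $\tau\ge0$ and $p=1/(1+\tau^2)$, put
\begin{equation*}
h(\tau)=\int f(\lambda/p)\,d(\bar\mu_{E,p}-\bar\mu_{E',p})(\lambda).
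\end{equation*}
Fourier inversion gives
\begin{equation*}
f(\lambda)=\frac1{2\pi}\int_{-s}^s
\hat\psi(t)\,\hat w(t/s)\cos(t\sqrt\lambda)\,dt .
\end{equation*}
By Lemma~\ref{lem:wave}, $h$ extends to an entire function, and
$|h(\tau)|\le Cn^2\ee^{2s^2|\tau|^2}$ if $s\le\sqrt n$. Define
$\tau_0>0$ by $1/(1+\tau_0^2)=\rho/2$. Because the sets are matched,
$|h|\le C\sqrt\kappa\,n^{-1/8}$ on $[\tau_0,2\tau_0]$.

The map $\zeta\mapsto\frac{\tau_0}4(6+\zeta+\zeta^{-1})$ sends the unit
circle onto this interval and sends $-(3+\sqrt8)$ to $0$. Compose it
with $h$ and apply Hadamard's three circles theorem on
$1\le|\zeta|\le(3+\sqrt8)^{32}$. This gives
\begin{align*}
|h(0)|&\le C\bigl(\sqrt\kappa\,n^{-1/8}\bigr)^{31/32}
\bigl(n^2\ee^{Cs^2}\bigr)^{1/32}\\
&\le C\sqrt\kappa\,n^{-15/256}\ee^{Cs^2}.
\end{align*}
Take $s=c\sqrt{\log n}$ with $c$ so small that
$|h(0)|\le C\sqrt\kappa\,n^{-1/20}$. The claim follows from
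$\int\varphi\,d(\mu_E-\mu_{E'})\le|h(0)|+C\sqrt\kappa/s$.
\end{proof}

\subsection{A degree-free resolvent expansion}

For sparse graphs we expand the resolvent in the probability of
deleting an edge. Write $\Lambda_T=L_T+I$. The obstacle is that a
deleted set $S$ need not satisfy $L_S\preceq C\Lambda_{E\setminus S}$,
as when $S$ contains all edges at a hub. The next lemma restores this
inequality by damping the edges of $S$, and charges the damping to a
potential that is at most $|S|$.

\begin{lemma}[Potential]
\label{lem:potential}
For disjoint edge sets $S,T$ one can define a number $\Phi(S,T)$ and
weights $\theta_e(S,T)\in(0,1]$, $e\in S$, with the following
properties.
\begin{enumerate}
\item[(i)] $\Phi(\emptyset,T)=0$, and inserting one edge into $S$
increases $\Phi$ by an amount in $[0,1]$.
\item[(ii)] $\Phi(S,T')\le\Phi(S,T)$ whenever $T\subseteq T'$.
\item[(iii)] $\sum_{e\in S}\theta_e(S,T)^2P_e\preceq\Lambda_T$.
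\item[(iv)] For every $e\in S$,
\begin{equation*}
\Phi(S-e,T+e)\le\Phi(S,T)+\log\bigl(3\theta_e(S,T)\bigr).
\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}
For positive definite $n\times n$ matrices let
\begin{equation*}
\Div(Y\|Z)=\tr(Z^{-1}Y)-\log\det(Z^{-1}Y)-n .
\end{equation*}
This is twice the relative entropy between centered Gaussians with
covariances $Y$ and $Z$. Apply the data processing inequality to the
addition of independent Gaussian noise and to a projection. For
$W\succeq0$ and $b\ne0$ this gives
\begin{gather}
\Div(Y+W\|Z+W)\le\Div(Y\|Z),\label{eq:dp1}\\
\Div(Y\|Z)\ge\frac{b^\top Yb}{b^\top Zb}-1
-\log\frac{b^\top Yb}{b^\top Zb}.\label{eq:dp2}
\end{gather}
Define $\Phi(S,T)=\max_{Y\succ0}\Gamma_{S,T}(Y)$, where
\begin{equation*}
\Gamma_{S,T}(Y)=\sum_{e\in S}\frac{b_e^\top Yb_e}{1+b_e^\top Yb_e}
-\Div(Y\|\Lambda_T^{-1}).
\end{equation*}
The sum is bounded and the divergence has compact sublevel sets, so a
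maximizer $Y_*$ exists. Put $\theta_e(S,T)=1/(1+b_e^\top Y_*b_e)$.

Part (i) holds because each summand lies in $[0,1]$. For (ii), let $Y$
maximize $\Gamma_{S,T'}$ and put
$W=\Lambda_T^{-1}-\Lambda_{T'}^{-1}\succeq0$. Replacing $Y$ by $Y+W$
does not decrease any summand, so
$\Gamma_{S,T}(Y+W)\ge\Gamma_{S,T'}(Y)$ by \eqref{eq:dp1}. Part (iii)
follows from the stationarity condition
\begin{equation*}
\sum_{e\in S}\theta_e^2P_e+Y_*^{-1}=\Lambda_T .
\end{equation*}

For (iv), note that $\Gamma_{S,T}(Y)-\log\det Y$ is concave and has
gradient $-Y_*^{-1}$ at $Y_*$. Its tangent bound rearranges to
\begin{equation*}
\Gamma_{S,T}(Y)\le\Phi(S,T)-\Div(Y\|Y_*).
\end{equation*}
Write $u=b_e^\top Yb_e$ and $u_*=b_e^\top Y_*b_e$. We have
$\det\Lambda_{T+e}/\det\Lambda_T=1+b_e^\top\Lambda_T^{-1}b_e\le3$, and
hence $\Gamma_{S-e,T+e}(Y)\le\Gamma_{S,T}(Y)-u+\log3$. By
\eqref{eq:dp2} and $x-1\ge\log x$,
\begin{equation*}
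u+\Div(Y\|Y_*)\ge\frac{u(1+u_*)}{u_*}-1-\log\frac u{u_*}
\ge\log(1+u_*).
\end{equation*}
Combining these three inequalities and maximizing over $Y$ proves (iv).
\end{proof}

\begin{proposition}[Resolvent coefficients]
\label{prop:resolvent}
Let $E$ be any edge set, with Laplacian eigenvalues
$\lambda_1,\dots,\lambda_n$. Let $z\in\mathbb C$ satisfy
$|\lambda-z|\ge\lambda+1$ for all $\lambda\in[0,n]$. Write
\begin{equation*}
\Ex\,(L_{E(1-q)}-z)^{-1}=\sum_{k=0}^{|E|}q^kM_k(z).
\end{equation*}
Then for every $k\ge1$,
\begin{equation*}
|\tr M_k(z)|\le2500^k\sum_{i=1}^n\frac{\lambda_i+1}{|\lambda_i-z|^2}.
\end{equation*}
\end{proposition}

\begin{proof}
For $O,S\subseteq E$ put
\begin{equation*}
R_O=(L_{E\setminus O}-z)^{-1},\qquad
\Delta_S=\sum_{O\subseteq S}(-1)^{|S\setminus O|}R_O ,
\end{equation*}
and let $R=R_\emptyset$. M\"obius inversion gives
$R_O=\sum_{S\subseteq O}\Delta_S$, so $M_k=\sum_{|S|=k}\Delta_S$.

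\emph{Histories.} For large $|z|$, the Neumann series expresses $R_O$
as the sum of $RP_{e_j}R\cdots P_{e_1}R$ over all words
$e_1\cdots e_j$ with letters in $O$. Hence $\Delta_S$ is the same sum
over the words whose set of letters is exactly $S$. Mark the first and
last occurrence of each letter. We say that a letter occurring once is
\emph{passed}, and that any other letter is \emph{opened} and later
\emph{closed}. The resulting sequence of events is the \emph{history}
of the word. Between consecutive events the word is an arbitrary string
of currently open letters, and summing over these strings gives
\begin{equation}
\Delta_S=\sum_{\text{histories}}
R\,P_{e_N}R_{O_{N-1}}P_{e_{N-1}}\cdots R_{O_1}P_{e_1}R .
\label{eq:history}
\end{equation}
Here $N\le2|S|$ is the number of events, $e_j$ is the edge of the $j$th
event, and $O_j$ is the open set after it. Both sides are rational in
$z$, so \eqref{eq:history} holds for all $z\notin[0,n]$.

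\emph{Colors.} Choose $\gamma:E\to[k]=\{1,\dots,k\}$ uniformly. Let
$M^\gamma$ be the sum of $\Delta_S$ over the $k$-sets on which $\gamma$
is injective. Then
\begin{equation}
M_k=\frac{k^k}{k!}\,\Ex_\gamma M^\gamma,\qquad\frac{k^k}{k!}\le\ee^k .
\label{eq:color}
\end{equation}
Fix $\gamma$. A \emph{state} is a pair $\sigma=(O,J)$, where
$O\subseteq E$ has distinct colors and
$J\subseteq[k]\setminus\gamma(O)$ is a set of finished colors. Let
$F_\sigma=\gamma^{-1}(J)$, and let $U_\sigma$ be the set of edges whose
colors are outside $J\cup\gamma(O)$. Both sets lie in $E\setminus O$.
There are three types of move $\sigma\to\sigma'$, each labeled by an
edge:
\begin{align*}
\text{open }e\in U_\sigma:&\quad\sigma'=(O+e,\ J),\\
\text{close }e\in O:&\quad\sigma'=(O-e,\ J\cup\{\gamma(e)\}),\\
\text{pass }e\in U_\sigma:&\quad\sigma'=(O,\ J\cup\{\gamma(e)\}).
\end{align*}
The histories contributing to $M^\gamma$ correspond bijectively to the
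sequences of moves from $(\emptyset,\emptyset)$ to $(\emptyset,[k])$.

\emph{Weights.} Define
\begin{equation*}
\Psi(\sigma)=\Phi(O,U_\sigma)-\Phi(O,F_\sigma)+(|O|+2|J|)\log(3\ee),
\end{equation*}
and give each move the weight
$\alpha=\exp(\Psi(\sigma)-\Psi(\sigma'))$. The weights along any
complete history multiply to $(3\ee)^{-2k}$. We claim that
\begin{equation}
\alpha\le\begin{cases}
\theta_e(O+e,U_{\sigma'})&\text{when $e$ is opened},\\
\theta_e(O,F_\sigma)&\text{when $e$ is closed},\\
1&\text{when $e$ is passed}.
\end{cases}
\label{eq:weights}
\end{equation}
We use parts (i), (ii) and (iv) of Lemma~\ref{lem:potential}.

When $e$ is opened, $U_{\sigma'}+e\subseteq U_\sigma$ and
$F_{\sigma'}=F_\sigma$. By (ii) and (iv), the first term of $\Psi$
changes by at least $-\log(3\theta_e(O+e,U_{\sigma'}))$. By (i), the
second changes by at least $-1$. The third changes by $1+\log3$.

When $e$ is closed, $U_{\sigma'}=U_\sigma$ and
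$F_\sigma+e\subseteq F_{\sigma'}$. By (i), the first term changes by at
least $-1$. By (ii) and (iv), the second changes by at least
$-\log(3\theta_e(O,F_\sigma))$. The third again changes by $1+\log3$.

When $e$ is passed, $U_\sigma$ shrinks and $F_\sigma$ grows, so no term
decreases by (ii). This proves \eqref{eq:weights}.

\emph{Transfer operator.} On $\bigoplus_\sigma\mathbb C^n$, let
$\mathbf\Lambda$ and $\mathbf R$ be block diagonal with blocks
$\Lambda_{E\setminus O}$ and $R_O$. Put
$\|x\|_\Lambda^2=\langle x,\mathbf\Lambda x\rangle$, and define
$\mathbf T$ by
\begin{equation*}
\langle y,\mathbf Tx\rangle=\sum_{\text{moves}}
\alpha\,\overline{b_e^\top y_{\sigma'}}\;b_e^\top x_\sigma .
\end{equation*}
A move of a given type is determined by its edge together with either
its source or its target. An opened edge lies in $U_\sigma$. Using
this, \eqref{eq:weights} and Lemma~\ref{lem:potential}(iii), we get
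\begin{equation*}
\sum_{\text{open}}|b_e^\top x_\sigma|^2\le\|x\|_\Lambda^2,\quad
\sum_{\text{open}}\alpha^2|b_e^\top y_{\sigma'}|^2\le\|y\|_\Lambda^2 .
\end{equation*}
A closed edge lies in $F_{\sigma'}$, so in the same way
\begin{equation*}
\sum_{\text{close}}\alpha^2|b_e^\top x_\sigma|^2\le\|x\|_\Lambda^2,\quad
\sum_{\text{close}}|b_e^\top y_{\sigma'}|^2\le\|y\|_\Lambda^2 .
\end{equation*}
A passed edge lies in $U_\sigma\cap F_{\sigma'}$, so for these moves
both bounds hold without weights. Cauchy--Schwarz for each of the three
types gives
$\|\mathbf\Lambda^{-1/2}\mathbf T\mathbf\Lambda^{-1/2}\|\le3$. The
hypothesis on $z$ gives
$\|\mathbf\Lambda^{1/2}\mathbf R\mathbf\Lambda^{1/2}\|\le1$.

Let $v$ be a unit eigenvector of $L_E$ with eigenvalue $\lambda$. Let
$x$ be $Rv$ placed at the initial state, and let $y$ be $R^*v$ placed
at the final state. Then
$\|x\|_\Lambda^2=\|y\|_\Lambda^2=(\lambda+1)/|\lambda-z|^2$. By
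\eqref{eq:history},
\begin{align*}
|\langle v,M^\gamma v\rangle|
&=(3\ee)^{2k}\Bigl|\sum_{N=1}^{2k}
\langle y,\mathbf T(\mathbf R\mathbf T)^{N-1}x\rangle\Bigr|\\
&\le\frac32\,(81\ee^2)^k\frac{\lambda+1}{|\lambda-z|^2}.
\end{align*}
Sum over an orthonormal eigenbasis, apply \eqref{eq:color}, and use
$\frac32\cdot81\ee^3<2500$.
\end{proof}

\subsection{The sparse regime}

We use the two constants theorem \cite{Ransford:1995} in the following
form. Let $\Omega\subset\mathbb C$ be a bounded domain containing a
point $z_0$ and a compact segment $I$ of positive length. Then there is
$\omega\in(0,1]$, depending only on $\Omega,I,z_0$, such that every
bounded holomorphic $h$ on $\Omega$ satisfies
\begin{equation}
|h(z_0)|\le\bigl(\sup\nolimits_I|h|\bigr)^\omega
\bigl(\sup\nolimits_\Omega|h|\bigr)^{1-\omega}.
\label{eq:two}
\end{equation}

\begin{proposition}[Linear bound]
\label{prop:sparse}
If $E,E'$ are matched, then $W_1(\mu_E,\mu_{E'})\le C\kappa/\log n$.
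\end{proposition}

\begin{proof}
Let $\varphi$ be $1$-Lipschitz on $\mathbb R$ and zero on
$(-\infty,0]$. The function $\psi(y)=\ee^{-y}\varphi(\ee^y-2)$ is
bounded by $1$ and is $2$-Lipschitz. Put
\begin{equation*}
f(z)=(z+2)\,\psi_s\bigl(\log(z+2)\bigr).
\end{equation*}
On $[0,\infty)$ this function is $3$-Lipschitz and satisfies
$|f(\lambda)-\varphi(\lambda)|\le C(\lambda+2)/s$. The Paley--Wiener
bound $|w(x+\ii y)|\le C\ee^{|y|}/(1+x^2)$ shows that $\psi_s$ is
entire with $|\psi_s(x+\ii y)|\le C\ee^{s|y|}$. Hence $f$ is
holomorphic on $\operatorname{Re}z>-2$, where
$|f(z)|\le C|z+2|\,\ee^{\pi s/2}$.

For an edge set $F$ with $|F|\le m$, consider the polynomial
$g_F(p)=\int f\,d\bar\mu_{F,p}$, and write $g_F(1-q)=\sum_k\beta_kq^k$.
We have $|\beta_0|\le\kappa+2$. Let $\mathcal C$ be the boundary of the
half disc $\{\operatorname{Re}z\ge-1,\ |z+1|\le4n\}$. For
$z\in\mathcal C$ and $\lambda\in[0,n]$,
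\begin{equation*}
|\lambda-z|\ge\lambda+1,\qquad|\lambda-z|\ge|z+2|/2 .
\end{equation*}
Cauchy's formula and Proposition~\ref{prop:resolvent}, applied to $F$,
give for $k\ge1$
\begin{align*}
|\beta_k|&\le\frac1{2\pi n}\oint_{\mathcal C}
|f(z)|\,|\tr M_k(z)|\,|dz|\\
&\le C\,2500^k(\kappa+1)\,\ee^{\pi s/2}
\oint_{\mathcal C}\frac{|dz|}{|z+2|}.
\end{align*}
The last integral is at most $C\log n$. Since $\kappa\ge1$,
\begin{equation}
|g_F(1-q)|\le C\kappa\,\ee^{\pi s/2}\log n
\quad\text{for }|q|<\tfrac1{5000}.
\label{eq:disc}
\end{equation}

Sampling twice multiplies the keep ratios, so
$g_E(p(1-q))=\Ex\,g_{E(p)}(1-q)$ for $p,q\in[0,1]$. Both sides are
polynomials in $q$, and the identity extends to complex $q$. The bound
\eqref{eq:disc} therefore holds for $g_E$ and $g_{E'}$ throughout
\begin{equation*}
\Omega=\bigl\{p(1-q):0<p\le1,\ |q|<\tfrac1{5000}\bigr\},
\end{equation*}
which is a fixed bounded domain containing $(0,1]$.

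Because the sets are matched, $h=g_E-g_{E'}$ satisfies
$|h|\le3\sqrt\kappa\,n^{-1/8}$ on $I=[\rho/4,\rho/2]$. By
\eqref{eq:two}, with $\omega$ depending only on $\rho$,
\begin{equation*}
|h(1)|\le C\kappa\,n^{-\omega/8}\ee^{\pi s/2}\log n .
\end{equation*}
Taking $s=\omega\log n/(8\pi)$ makes this at most
$C\kappa\,n^{-\omega/16}\log n$. The claim follows from
$\int\varphi\,d(\mu_E-\mu_{E'})\le|h(1)|+C\kappa/s$.
\end{proof}

\section{Discussion and Conclusion}
\label{sec:discussion}

Theorem~\ref{thm:main} supplies a reference value for spectral
evaluations of reconstruction. In the worst case, the largest possible
improvement over copying the prompt is a factor of order $\log n$ for
$\kappa\le\log n$, and of order $\sqrt{\kappa\log n}$ above that
threshold. No gain in model capability can improve these orders.
Corollary~\ref{cor:cert} shows that the full improvement is available
to a rule with chance-level edge accuracy. Small values of $\EMD$ and
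$X$ together with a correct edge count therefore do not imply that the
withheld edges were found.

\paragraph{Limitations}
The results are asymptotic and give no numerical prediction for graphs
with a few dozen vertices. We do not determine how the constants depend
on $\rho$. The optimal rule uses exhaustive search, and we make no
claim about polynomial time. The lower bound is a worst-case statement,
so structured families such as lattices may allow smaller distortion.

\paragraph{Conclusion}
At every fixed keep ratio and for $1\le\kappa\le n/2$, the minimax
Laplacian distortion of graph reconstruction has order
$\min\{\kappa/\log n,\sqrt{\kappa/\log n}\}$. Explicit random graphs
force this distortion on every rule, and a rule that keeps the prompt
and the edge count attains it on every graph.

\begin{thebibliography}{99}

\bibitem{Shen:2026}
J. Shen, ``A spectral theory of distortion in LLM graph reconstruction:
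Sharp bounds and empirical characterization,'' arXiv:2609.38161, 2026.

\bibitem{KV:2017}
W. Kong and G. Valiant, ``Spectrum estimation from samples,''
\emph{Ann. Statist.}, vol.~45, 2017.

\bibitem{KO:2017}
A. Khetan and S. Oh, ``Spectrum estimation from a few entries,''
arXiv:1703.06327, 2017.

\bibitem{CKSV:2018}
D. Cohen-Steiner, W. Kong, C. Sohler, and G. Valiant, ``Approximating
the spectrum of a graph,'' in \emph{Proc. KDD}, 2018.

\bibitem{JMSS:2023}
Y. Jin, C. Musco, A. Sidford, and A. V. Singh, ``Moments, random walks,
and limits for spectrum approximation,'' arXiv:2307.00474, 2023.

\bibitem{PWYY:2026}
P. Peng, Y. Wang, J. Q. Yang, and Y. Yang, ``An exponential lower bound
for spectral density estimation on unweighted graphs,''
arXiv:2606.28188, 2026.

\bibitem{JPW:2020}
S. Jana, Y. Polyanskiy, and Y. Wu, ``Extrapolating the profile of a
finite population,'' arXiv:2005.10561, 2020.

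\bibitem{VKVK:2019}
R. K. Vinayak, W. Kong, G. Valiant, and S. Kakade, ``Maximum likelihood
estimation for learning populations of parameters,'' in
\emph{Proc. ICML}, 2019.

\bibitem{CS:1994}
J. R. Cook and L. A. Stefanski, ``Simulation-extrapolation estimation
in parametric measurement error models,''
\emph{J. Amer. Statist. Assoc.}, vol.~89, 1994.

\bibitem{Mookerjee:1973}
A. Mookerjee, ``A new formalism for the study of configuration-averaged
properties of disordered systems,'' \emph{J. Phys. C}, vol.~6, 1973.

\bibitem{AYZ:1995}
N. Alon, R. Yuster, and U. Zwick, ``Color-coding,'' \emph{J. ACM},
vol.~42, 1995.

\bibitem{Ransford:1995}
T. Ransford, \emph{Potential Theory in the Complex Plane}. Cambridge
University Press, 1995.

\end{thebibliography}

\end{document}
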